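\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tay}[1]{\partial^{[#1]}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{Oracle Complexity of Smooth and Strongly Convex Optimization\\ with Arbitrary Linear Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth and strongly convex function of $d$ variables, when each oracle call returns $m$ arbitrary linear measurements of the function, chosen adaptively by a possibly randomized algorithm. This covers derivatives of every order, parallel queries, and non-local information such as integrals. We prove that no such oracle is substantially better than a derivative oracle of the same size. For analytic functions, if $m$ is the number of partial derivatives of orders $1,\dots,k$, then the optimal order of convergence lies between $k$ and $k+1$ in every dimension. It tends to $k$ as $d\to\infty$, even if $m$ is increased to $o(d^{k+1})$. Our bounds determine the coefficient of $\log\log(1/\epsilon)$ in the complexity, up to absolute constants, for all $d$ and $m$. For functions with a Lipschitz $k$-th derivative, we show that the lower bound of \citet{KS} holds for every linear oracle, in a dimension which grows only logarithmically with $m$.
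\end{abstract}

\section{Introduction}

An oracle lower bound limits what can be done with a particular kind of information. Since \citet{NY}, the information considered in convex optimization has mostly been local: the algorithm names a point, and is told how the function behaves there. Such bounds leave open whether the difficulty lies in the functions or in the choice of oracle.

For derivative oracles the picture is by now detailed. Extending \citet{ASS}, \citet{KS} considered $\lambda$-strongly convex functions with a $\mu_k$-Lipschitz $k$-th derivative and a minimizer within distance $D$. They showed that with derivatives up to order $k\geq2$, the number of calls needed for accuracy $\epsilon$ is
\begin{equation}\label{eq:ks}
\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}+\log_k\log\frac1\epsilon~,
\end{equation}
up to constants and logarithmic factors independent of $\epsilon$. This has been extended to uniformly convex functions \citep{BB,Bai}, and the convex counterpart of the first term holds for randomized and parallel algorithms \citep{GKNS,Dorn}. These proofs hide part of the function from the queried points. They do not apply to, say, the average of the Hessian over a ball, which involves all the hidden parts at once and consists of no more numbers than a single Hessian.

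Here we let the algorithm design its own oracle. In each call it may ask for any $m$ linear functionals of the objective. We find that both terms of \eqref{eq:ks} survive in this model. Our main results go further, and concern analytic functions, for which smoothness places no limit on the order of convergence. We show that the order is then governed by $m$, and is essentially that of the largest Taylor expansion which fits into one call. In particular, for every non-integer $s>1$,
\[
\text{the optimal order with $d^{s}$ measurements per call tends to }\lfloor s\rfloor\text{ as }d\to\infty~.
\]
For example, an algorithm that evaluates $d^{0.99}$ Hessians in parallel in each iteration, and remembers all of them, has order at most $2+o(1)$. Newton's method attains order $2$ with one.

The optimal order of convergence is a classical subject in root finding. \citet{BWW} proved that in one dimension, evaluating $F,F',\dots,F^{(k-1)}$ at one point per step gives order at most $k+1$, even with memory, and that this is best possible. \citet{Woz} studied stationary iterations for operator equations, and \citet{TW} studied general linear information for one-point stationary iterations. Non-local information is known to be useful in some multipoint methods \citep{Kac}. The conjecture of \citet{KT}, that a scalar iteration without memory which uses $n$ function or derivative values has order at most $2^{n-1}$, was recently proved by \citet{Col}, who also treats grouped evaluations. \citet{CM} considers systems, with function and Jacobian evaluations. Our Theorem~\ref{thm:all} shows that the barrier $k+1$ holds in every dimension, for arbitrary functionals, with unlimited memory and randomization. Theorem~\ref{thm:high} shows that the additive $1$ disappears in high dimension.

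The results on the order are asymptotic: $d$ and $m$ are fixed and $\epsilon\to0$. We do not determine the exact order for a given $d\geq2$, and we have not optimized the dimension required for the first term of \eqref{eq:ks}.

\section{Main results}

In a call to a \emph{linear oracle of size $m$}, the algorithm specifies $m$ real linear functionals and receives their exact values on $f$. The functionals may depend on all earlier answers and on a random seed. After $T$ calls the algorithm returns a point $\hat x$. We only assume that its decisions are measurable when $f$ ranges over a finite dimensional family. The number of partial derivatives of orders $1,\dots,k$ is
\[
n_k:=\binom{d+k}{k}-1~,
\]
so a $k$-th order oracle, without the function value, is a linear oracle of size $n_k$.

Let $\cF_d$ be the class of functions on the Euclidean unit ball of $\reals^d$ of the form
\[
f(x)=\tfrac12\|x\|^2+g(x)~,\qquad \|\nabla^jg(x)\|\leq \tfrac14\, j!\quad\text{for all $x$ and all }j\geq1~,
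\]
in the operator norm. These functions are analytic and satisfy $\frac12I\preceq\nabla^2f\preceq\frac32I$. The minimizer $x^*$ is the fixed point of the contraction $-\nabla g$, and $\|x^*\|\leq\frac14$. Let $\epsilon_T$ be the infimum of those $\epsilon$ for which some algorithm with $T$ calls achieves $f(\hat x)-f(x^*)\leq\epsilon$ with probability at least $\frac12$ on every $f\in\cF_d$. The \emph{optimal order} is
\[
\rho(d,m):=\limsup_{T\to\infty}\left(\log\frac1{\epsilon_T}\right)^{1/T}.
\]
Thus for $a>1$, the bound $\rho(d,m)\leq a$ means that $(1-o(1))\log_a\log(1/\epsilon)$ calls are necessary. Our first theorem applies in every dimension.

\begin{theorem}\label{thm:all}
Let $d,k\geq1$ and $m\leq n_k$. There is a constant $C=C(d,k)$ such that for all sufficiently large $T$, and any algorithm making $T$ calls to a linear oracle of size $m$, some polynomial $f\in\cF_d$ satisfies
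\[
f(\hat x)-f(x^*)\geq\exp\left(-T^C(k+1)^T\right)
\]
with probability at least $\frac34$. Hence $\rho(d,m)\leq k+1$.
\end{theorem}

For $d=1$ this matches the order obtained by interpolation \citep{BWW}. In high dimension a stronger bound holds, and for much larger oracles.

\begin{theorem}\label{thm:high}
Let $d\geq3$ and $q=\lfloor d/3\rfloor$, and let $k,L\geq1$ be integers such that
\[
3Lm\leq q\left(\binom{q+k}{k}-1\right).
\]
If $a>k$ and $a^{L-1}(a-k)>2$, then the conclusion of Theorem~\ref{thm:all} holds with the bound $\exp(-T^4a^T)$. Hence $\rho(d,m)$ is at most the root $a>k$ of $a^{L-1}(a-k)=2$.
\end{theorem}

Up to a factor depending on $k$, the largest admissible $L$ is the number of calls needed to read one tensor $\nabla^{k+1}f$. Reading this tensor gradually and reusing it gives a bound of the same form.

\begin{theorem}\label{thm:upper}
If $m\geq n_k$ then $\rho(d,m)\geq k$. If $m\geq2n_k$ and $L=\lceil2n_{k+1}/m\rceil$, then $\rho(d,m)$ is at least the root $a>k$ of $a^{2L}(a-k)=1$. Both bounds hold with $\liminf$ in place of $\limsup$, and are attained by deterministic algorithms which only evaluate partial derivatives.
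\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item For all $d,k\geq1$ we have $k\leq\rho(d,n_k)\leq k+1$.
\item Fix $k\geq1$. If $d\to\infty$ and $n_k\leq m=o(d^{k+1})$, then $\rho(d,m)\to k$. For $k\geq2$ there is $c_k>0$ such that $\rho(d,m)=k+\exp(-\Theta_k(d^{k+1}/m))$ whenever $2n_k\leq m\leq c_kd^{k+1}$.
\item For all $d,m\geq1$ and $\epsilon\leq\epsilon_0(d,m)$, the number of calls needed to optimize over $\cF_d$ is, up to absolute constant factors,
\[
\frac{d^2}{m\log(2d^2/m)}\cdot\log\log\frac1\epsilon\quad\text{if }m\leq d^2~,\qquad\quad
\frac{1}{\log(k+1)}\cdot\log\log\frac1\epsilon\quad\text{if }m\geq d^2~,
\]
where $k$ is the largest integer with $n_k\leq m$.
\end{enumerate}
\end{corollary}

Finally, we return to functions of finite smoothness. Here even an oracle far larger than $n_k$ does not improve on \eqref{eq:ks}.

\begin{theorem}\label{thm:finite}
Let $k\geq2$, $\lambda,\mu_k,D>0$ and $\kappa=\mu_kD^{k-1}/\lambda$. Consider an algorithm making $T$ calls to a linear oracle of size $m$. Suppose it achieves $f(\hat x)-f(x^*)\leq\epsilon$ with probability at least $\frac12$ on every $\lambda$-strongly convex $f:\reals^d\to\reals$ with a $\mu_k$-Lipschitz $k$-th derivative and $\|x^*\|\leq D$. Then, for constants $c_k,C_k>0$ depending only on $k$:
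\begin{enumerate}
\item If $\kappa\geq C_k$, $\epsilon<\lambda D^2$ and $d\geq C_k\kappa^{\frac{14}{3k+1}}\log(m\kappa)$, then $T\geq c_k\kappa^{\frac2{3k+1}}$.
\item In every dimension, $T\geq(1-o(1))\log_k\log(1/\epsilon)$ as $\epsilon\to0$ with the other parameters fixed.
\end{enumerate}
\end{theorem}

The main obstacle in Theorems~\ref{thm:all} and~\ref{thm:high} is that the perturbations which are invisible to the algorithm form an arbitrary subspace. With a derivative oracle, one multiplies an invisible perturbation by a factor vanishing at the new query point. For general functionals the product need not be invisible. We use instead the fact that the functionals are chosen while the minimizer is still uncertain.

For Theorem~\ref{thm:all}, suppose the uncertainty has scale $r$, and that invisible perturbations can change any Taylor coefficient at the minimizer by $r$ without affecting the lower order ones. We show that at most $n_k$ constraints cannot prevent this throughout the region of uncertainty, provided we use $k$ additional degrees. These cost a factor $r^k$, so $r$ becomes $r^{k+1}$. For Theorem~\ref{thm:high} we follow a whole tree of possible runs. The gradients at its many minimizers have more degrees of freedom than there are measurements in the tree, so in some run many of them remain free.

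Theorems~\ref{thm:all}, \ref{thm:high} and~\ref{thm:upper} are proved in the next three sections. Theorem~\ref{thm:finite} uses a different argument, given in Appendix~\ref{app}.

\section{Proof of Theorem~\ref{thm:all}}

In subsection~\ref{sec:random} we introduce a random objective, and show that its minimizer avoids the zeros of any polynomial known to the algorithm. Subsection~\ref{sec:jets} contains the algebraic part of the proof. Subsection~\ref{sec:call} analyzes one oracle call, and subsection~\ref{sec:wrap} iterates the analysis. Constants in $O(\cdot)$ may depend on $d$ and $k$.

\subsection{Random polynomials}\label{sec:random}

Let $\cP_n$ be the space of real polynomials of degree at most $n$ in $d$ variables. For $Q=\sum_\alpha Q_\alpha x^\alpha$ put $\|Q\|_1=\sum|Q_\alpha|$ and $\|Q\|_*=\sum2^{|\alpha|}|Q_\alpha|$. Both norms are submultiplicative. Write $\tay\alpha=\partial^\alpha/\alpha!$, and call $(\tay\beta Q(z))_{|\beta|\leq j}$ the \emph{$j$-jet} of $Q$ at $z$. Expanding monomials shows that for $Q\in\cP_n$ and $z\in[-1,1]^d$,
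\begin{equation}\label{eq:norms}
3^{-n}\|Q\|_*\leq\sum_\alpha|\tay\alpha Q(z)|\leq\|Q\|_*\leq2^n\|Q\|_1~.
\end{equation}

Fix $N\geq2$, and let $M=\dim\cP_N\leq(N+1)^d$ and $\sigma=1/(40M)$. Equip $\cP_N$ with the Euclidean norm $|Q|=\sigma^{-1}(\sum4^{|\alpha|}Q_\alpha^2)^{1/2}$, so that $\sigma|Q|\leq\|Q\|_*\leq|Q|$. Let $P$ be a standard Gaussian vector in this space, and let
\[
f_P(x)=\tfrac12\|x\|^2+P(x)~,\qquad\cK=\{P\in\cP_N:\|P\|_*<\tfrac14\}~.
\]
Markov's inequality gives $\Pr(\cK)\geq0.9$. For $P\in\cK$ we have $f_P\in\cF_d$ by \eqref{eq:norms}. Denote its minimizer by $z=z(P)$, and its Hessian there by $H$. By the implicit function theorem, $z(P)$ is smooth, with derivative $-H^{-1}\nabla Q(z)$ in direction $Q$.

It suffices to show that for every deterministic algorithm, with probability at least $\frac34$ we have $P\in\cK$ and the error is large. Averaging over the seed then gives a fixed hard function for a randomized algorithm. So fix a deterministic algorithm, extended arbitrarily to answers that cannot occur on $\cF_d$. Let $\tau_t$ be the transcript of the first $t$ calls, and let $V_t\subseteq\cP_N$ be the common kernel of their functionals. We will use two facts:
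\begin{itemize}
\item $V_{t+1}$ is determined by $\tau_t$.
\item Given $\tau_t$, the law of $P$ is the standard Gaussian on a translate of $V_t$. This follows by induction, since each call conditions on a linear map which is fixed given the past.
\end{itemize}

For a nonempty $I\subseteq[d]$, call $P\in\cK$ \emph{$(V,I,\gamma)$-mobile} if for every $y\in\reals^I$ there is $Q\in V$ with
\[
(H^{-1}\nabla Q(z))_I=y~,\qquad|Q|\leq\|y\|/\gamma~.
\]
For $0<r\leq\frac12$, call $z$ \emph{$r$-generic} for a polynomial $W$ if $r^{|\alpha|}|\tay\alpha W(z)|\leq|W(z)|$ for all $\alpha$. If $W\in\cP_n$ and $\|z\|\leq1$, this implies
\begin{gather}
|W(z)|\geq(r/3)^n(n+1)^{-d}\|W\|_*~,\label{eq:large}\\
|W(z')-W(z)|\leq\tfrac13|W(z)|\qquad\text{whenever }\|z'-z\|_\infty\leq r/(4d)~.\label{eq:flat}
\end{gather}
The first bound follows from \eqref{eq:norms}, and the second from Taylor's formula and $(1-\frac1{4d})^{-d}\leq\frac43$.

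\begin{lemma}\label{lem:generic}
Let $P$ be a standard Gaussian on a translate of a subspace $V\subseteq\cP_N$. Let $n\geq1$, and let $W\in\cP_n$ depend only on $x_I$. The probability that $P$ lies in $\cK$ and is $(V,I,\gamma)$-mobile, while $z(P)$ is not $r$-generic for $W$, is at most
\[
(nN)^{O(1)}\cdot\frac r\gamma\log\frac1r~.
\]
\end{lemma}

\begin{proof}
We may assume $\|W\|_*=1$. Fix an orthonormal basis of $V$. On the event in question, $r^{|\alpha|}|\tay\alpha W(z)|$ is maximized at some $\alpha=\beta+e_i$ with $i\in I$. By \eqref{eq:norms}, $|\tay\alpha W(z)|$ lies between $(r/3)^n(n+1)^{-d}$ and $1$. So it lies in $[b,2b)$ for one of $O(n\log\frac1r)$ powers of two $b$. The polynomial $U=\tay\beta W$ then satisfies
\[
|U(z)|\leq2rb~,\qquad|\partial_iU(z)|\geq b~.
\]
Since $U$ depends only on $x_I$, mobility with $y=e_i$ shows that the gradient of $P\mapsto U(z(P))$ along $V$ has norm at least $\gamma b$. Thus its derivative along some basis vector $Q$ is at least $\gamma b/\sqrt M$ in absolute value.

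Now fix $\beta,b,Q$ and a line parallel to $Q$. Let $\phi(s)=U(z(P+sQ))$, on the interval where $P+sQ\in\cK$. If $\phi(s)=c$, then $(x,s)=(z(P+sQ),s)$ solves the polynomial system
\[
x+\nabla P(x)+s\nabla Q(x)=0~,\qquad U(x)=c~.
\]
The Jacobian determinant at this solution is $-\det H\cdot\nabla U^\top H^{-1}\nabla Q=\det H\cdot\phi'(s)$. By B\'ezout's theorem, the number of nondegenerate solutions is at most the product of the degrees. Hence $\phi$ takes each value at most $nN^d$ times with nonzero derivative. By change of variables, the set where $|\phi|\leq2rb$ and $|\phi'|\geq\gamma b/\sqrt M$ has length at most $4nN^d\sqrt M\,r/\gamma$. The Gaussian density on the line is less than $1$. Integrating over lines and summing over $\beta,b,Q$ gives the claim.
\end{proof}

\subsection{Jets of a large space of polynomials}\label{sec:jets}

Let $\Delta_n=\{\alpha\in\mathbb Z_{\geq0}^d:|\alpha|\leq n\}$ and $\binom\alpha\beta=\prod_i\binom{\alpha_i}{\beta_i}$. The number $n_k$ enters through the following Schwartz--Zippel bound for the simplex (cf.\ \citealp{KKS}).

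\begin{lemma}\label{lem:simplex}
If $S\subseteq\Delta_{j+k}$ omits at most $n_k$ elements, then the matrix $\left(\binom\alpha\beta\right)_{\beta\in\Delta_j,\alpha\in S}$ has full row rank.
\end{lemma}

\begin{proof}
A dependence among the rows is a nonzero $p\in\cP_j$ which vanishes on $S$. Restriction to $\Delta_{j+k}$ is injective on $\cP_{j+k}$, because the square matrix $\left(\binom\alpha\beta\right)_{\alpha,\beta\in\Delta_{j+k}}$ is unitriangular. So the space $p\cdot\cP_k$, of dimension $n_k+1$, embeds into the functions supported on $\Delta_{j+k}\setminus S$. This is impossible.
\end{proof}

The lemma says that a large space spanned by monomials realizes every $j$-jet at $\mathbf 1=(1,\dots,1)$. We pass to general spaces by a quantitative form of the standard degeneration to initial monomials. In the next two lemmas, operator norms refer to the $\ell_1$ norms of coefficients and jets. We use the following fact twice: if a linear map has a right inverse of norm at most $b$, then after a perturbation of norm at most $1/(2b)$ it has one of norm at most $2b$.

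\begin{lemma}\label{lem:jets}
There is $B_0=\exp(N^{O(1)})$ with the following property. Let $J+k\leq N$, and for $0\leq j\leq J$ let $E_j\subseteq\cP_{j+k}$ have codimension at most $n_k$. Then there is $u\in[0,1]^d$ such that for every $j$, the map taking $R\in E_j$ to its $j$-jet at $u$ has a right inverse of norm at most $B_0$.
\end{lemma}

\begin{proof}
Let $w_i=(N+1)^{i-1}$. The map $\alpha\mapsto\langle w,\alpha\rangle$ is injective on $\Delta_N$, with values below $(N+1)^d$. Put $w(S)=\sum_{\alpha\in S}\langle w,\alpha\rangle$, $b=M!\,2^{NM}$ and $\theta=1/(2^{N+1}Mb)$.

Let $\delta_j(S)$ be the maximal minors of the coefficient matrix of a basis of $E_j$, indexed by sets $S\subseteq\Delta_{j+k}$ of size $\dim E_j$. For an integer $l\geq0$, let $S_{j,l}$ maximize $|\delta_j(S)|\theta^{lw(S)}$. Comparing the maximizers at $l$ and $l+1$ shows that $w(S_{j,l})$ is nonincreasing in $l$. The sum of these integers over $j$ is at most $(N+1)^{2d+1}$. So there is $1\leq l\leq2(N+1)^{2d+1}+1$ such that
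\[
w(S_{j,l-1})=w(S_{j,l})=w(S_{j,l+1})\qquad\text{for all }j~.
\]
Set $u_i=\theta^{lw_i}$, and fix $j$. The set $S=S_{j,l}$ is also a maximizer at $l-1$ and at $l+1$. Using the former if $w(S')>w(S)$ and the latter if $w(S')<w(S)$, we get
\begin{equation}\label{eq:minor}
|\delta_j(S')|\theta^{lw(S')}\leq\theta\cdot|\delta_j(S)|\theta^{lw(S)}\qquad\text{whenever }w(S')\neq w(S)~.
\end{equation}
This covers every $S'$ obtained from $S$ by exchanging one element.

For $R\in E_j$ let $\widetilde R(y)=R(u_1y_1,\dots,u_dy_d)$. The minors of the rescaled space are $\delta_j(S')\theta^{lw(S')}$. By Cramer's rule and \eqref{eq:minor}, the coefficients $(\widetilde R_\alpha)_{\alpha\in S}$ can be prescribed freely, and every other coefficient is at most $\theta\sum_{\alpha\in S}|\widetilde R_\alpha|$ in absolute value. As a function of the prescribed coefficients, the $j$-jet of $\widetilde R$ at $\mathbf 1$ is therefore given by the matrix of Lemma~\ref{lem:simplex}, plus a perturbation of norm at most $2^NM\theta=1/(2b)$.

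That matrix has full row rank and integer entries bounded by $2^N$. Inverting a nonsingular square submatrix gives a right inverse of norm at most $b$, so the perturbed map has one of norm at most $2b$. To return to $R$, note that $\tay\beta\widetilde R(\mathbf 1)=u^\beta\tay\beta R(u)$ with $0<u^\beta\leq1$, and $\|R\|_1\leq2\theta^{-l(N+1)^d}\sum_{\alpha\in S}|\widetilde R_\alpha|$. The resulting bound is $4b\,\theta^{-l(N+1)^d}=\exp(N^{O(1)})$.
\end{proof}

\subsection{A single oracle call}\label{sec:call}

Given a subspace $V\subseteq\cP_N$ and a point $z$, the \emph{price} of a multi-index $\alpha$ is the least $|Q|$ among $Q\in V$ satisfying
\[
Q(z+h)=h^\alpha+O(\|h\|^{|\alpha|+1})~.
\]
Call $(V,z)$ \emph{$(J,A)$-free} if every $\alpha\in\Delta_J$ has price at most $A$. By triangularity, $V$ then realizes every $J$-jet at $z$. Fix $B=\exp(N^{C_1})$, where the constant $C_1\geq2$ is large enough that $B\geq2^{N+1}B_0$.

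\begin{lemma}\label{lem:step}
Let $(V,z)$ be $(J+k,A)$-free, where $J+k\leq N$, $A\geq1$ and $\|z\|\leq1$. Let $V'\subseteq V$ have codimension at most $n_k$, and let $0<s\leq1/(AB)$. Then $(V',z')$ is $(J,ABs^{-k})$-free for some $z'$ with $\|z'-z\|_\infty\leq s$.
\end{lemma}

\begin{proof}
Let $Q^{(\alpha)}\in V$ attain the price of $\alpha$, and define a linear map $\Phi:\cP_{J+k}\to V$ by $\Phi(y^\alpha)=s^{-|\alpha|}Q^{(\alpha)}$. By \eqref{eq:norms}, the Taylor coefficients of $Q^{(\alpha)}$ at $z$ have absolute sum at most $A$. Hence
\begin{equation}\label{eq:phi}
\|(\Phi R)(z+s\,\cdot)-R\|_1\leq sA\|R\|_1~,\qquad|\Phi R|\leq As^{-\deg R}\|R\|_1~.
\end{equation}
Apply Lemma~\ref{lem:jets} to $E_j=\{R\in\cP_{j+k}:\Phi R\in V'\}$, and put $z'=z+su$. Consider the map taking $R\in E_j$ to the $j$-jet of $(\Phi R)(z+s\,\cdot)$ at $u$. By \eqref{eq:norms} and \eqref{eq:phi}, it differs from the map of Lemma~\ref{lem:jets} by at most $2^NsA\leq1/(2B_0)$. So for $|\beta|=j\leq J$ there is $R\in E_j$ with $\|R\|_1\leq2B_0$ and
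\[
(\Phi R)(z'+sh)=h^\beta+O(\|h\|^{j+1})~.
\]
The polynomial $s^j\Phi R\in V'$ shows that the price of $\beta$ at $z'$ is at most $s^j\cdot As^{-j-k}\cdot2B_0\leq ABs^{-k}$.
\end{proof}

We need this conclusion at $z$ itself. Let $G_j(x)$ be the Gram matrix of the functionals $Q\mapsto\tay\beta Q(x)$, $\beta\in\Delta_j$, on the Euclidean space $V'$. Its determinant plays the role of a squared Wronskian (cf.\ \citealp{Col} in one variable). Wherever $G_j(x)$ is invertible, the formula for the least norm solution of a linear system shows that for $|\beta|=j$,
\begin{equation}\label{eq:price}
(\text{price of $\beta$ at $x$})^2=(G_j(x)^{-1})_{\beta\beta}=\frac{\det G_j^{\beta}(x)}{\det G_j(x)}~,
\end{equation}
where $G_j^\beta$ omits row and column $\beta$. Let $\mathcal W(V')$ be the set of all these determinants, for $j\leq N$. It consists of at most $2M$ polynomials of degree at most $2NM$, and depends only on $V'$.

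\begin{proposition}\label{prop:step}
Let $V,V',z,J,A$ be as in Lemma~\ref{lem:step}. If $z$ is $1/(AB)$-generic for all polynomials in $\mathcal W(V')$, then $(V',z)$ is $(J,(4dAB)^{k+1})$-free.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} with $s=1/(4dAB)$. For $j\leq J$ the matrix $G_j(z')$ is invertible, and by \eqref{eq:flat} so is $G_j(z)$. By \eqref{eq:flat} again, the ratio \eqref{eq:price} at $z$ is at most twice its value at $z'$. So the prices at $z$ are at most $2ABs^{-k}\leq(4dAB)^{k+1}$.
\end{proof}

\subsection{Choosing the parameters}\label{sec:wrap}

Set
\[
N=kT+1~,\qquad A_0=3^N/\sigma~,\qquad A_{t+1}=(4dA_tB)^{k+1}~,\qquad r_t=1/(A_tB)~.
\]
For $t\leq T$ the recursion gives $\log(1/r_t)\leq N^{O(1)}(k+1)^t\leq N^{O(1)}2^N$. Call $P\in\cK$ \emph{$t$-good} if $(V_t,z(P))$ is $(N-kt,A_t)$-free. The polynomials $(x-z)^\alpha$ show that every $P\in\cK$ is $0$-good. A $t$-good $P$ is $(V_t,[d],1/(2dA_t))$-mobile, as witnessed by $Q=\sum_i(Hy)_iQ^{(e_i)}$.

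Condition on $\tau_t$ for $t<T$. This fixes $\mathcal W(V_{t+1})$. By Proposition~\ref{prop:step} and Lemma~\ref{lem:generic}, the probability that $P$ is $t$-good but not $(t+1)$-good is at most
\[
N^{O(1)}B^{-1}\log(1/r_t)\leq N^{O(1)}2^Ne^{-N^2}.
\]
Finally, condition on $\tau_T$ and apply Lemma~\ref{lem:generic} to $W(x)=x_1-\hat x_1$. The same bound holds for the probability that $P$ is $T$-good and $|z_1-\hat x_1|<r_T$. Altogether, with probability at least $0.9-o(1)$ we have $P\in\cK$ and $f_P(\hat x)-f_P(z)\geq r_T^2/4$. This proves the theorem.

\section{Proof of Theorem~\ref{thm:high}}

We keep the setting of subsection~\ref{sec:random}, and now allow constants to depend also on $a$ and $L$. Set
\[
K=\binom{q+k}{k}-1~,\qquad N=k2^{T+1}~,\qquad\gamma_t=\exp(-T^3a^t)~,\qquad r_t=e^{-T^2}\gamma_t~.
\]
Then $1/\sigma=e^{O(T)}$. For polynomials of degree at most $k$ and $(\gamma,r)=(\gamma_t,r_t)$ with $t\leq T$, the bound of Lemma~\ref{lem:generic} is at most some $p=e^{-T^2+O(T)}$.

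In this section, $P\in\cK$ is \emph{$t$-good} if it is $(V_t,I,\gamma_t)$-mobile for some $I$ of size $q$. The main step is the following.

\begin{proposition}\label{prop:tree}
Let $T$ be sufficiently large, let $t<T$, and fix sets $I_0,\dots,I_t$ of size $q$. Let $\cB$ be the set of $P\in\cK$ which are $(V_s,I_s,\gamma_s)$-mobile for all $s\leq t$, but are not $(t+1)$-good. Then $\Pr(\cB)\leq(2^TK)^2p$.
\end{proposition}

Suppose the inequality fails. In subsection~\ref{sec:tree} we construct a tree of runs whose leaves all lie in $\cB$. In subsection~\ref{sec:leaf} we show that one of the leaves is $(t+1)$-good, a contradiction.

\subsection{A tree of runs}\label{sec:tree}

Let $\ell=\lfloor t/L\rfloor$. Under $\Pr(\cdot\mid\cB)$ the sequence $\tau_0,\dots,\tau_t,P$ is a Markov chain, since each term determines the previous ones. Run this chain with branching. At each of the times $t-\ell L,\dots,t-2L,t-L$, continue in two conditionally independent ways. At time $t$, draw $K$ conditionally independent copies of $P$ on each branch, and call them a \emph{cluster}.

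This gives $2^\ell$ clusters and $\Lambda=2^\ell K$ leaves $P_\omega\in\cB$, with minimizers $z_\omega$. For $1\leq i\leq\ell$, exactly $2^{i-1}$ clusters separate from a given cluster at time $t-iL$. The functionals of call $t+1$ are common to a whole cluster. So the number of functionals used in calls $1,\dots,t+1$, in the entire tree, is at most
\begin{equation}\label{eq:count}
m\Big(L+L\sum_{i=1}^\ell2^i+2^\ell\Big)\leq3Lm2^\ell\leq q\Lambda~.
\end{equation}

For a leaf $\omega$ and a cluster $c$, let $s=s(\omega,c)$ be the time at which they separate, with $s=t$ if $\omega\in c$. Polynomials of degree at most $k$ in $q$ variables form a space of dimension $K+1$. So we can choose $W_{\omega,c}\in\cP_k$, depending only on $x_{I_s}$, such that
\[
\|W_{\omega,c}\|_*=1~,\qquad W_{\omega,c}(z_{\omega'})=0\quad\text{for all }\omega'\in c\setminus\{\omega\}~.
\]
We choose it as a measurable function of these points $z_{\omega'}$.

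Given $\tau_s$ and the leaves in $c\setminus\{\omega\}$, the law of $P_\omega$ is $\Pr(\cdot\mid\tau_s,\cB)$. By Lemma~\ref{lem:generic}, the conditional probability that $z_\omega$ is not $r_s$-generic for $W_{\omega,c}$ is at most $p/\Pr(\cB\mid\tau_s)$. The law of $\tau_s$ in the tree has density $\Pr(\cB\mid\tau_s)/\Pr(\cB)$ with respect to its original law. So the unconditional probability is at most $p/\Pr(\cB)<\Lambda^{-2}$.

There are at most $\Lambda^2$ pairs $(\omega,c)$. We can therefore fix a tree in which genericity holds for all of them. By \eqref{eq:large},
\begin{equation}\label{eq:sep}
\log\frac1{|W_{\omega,c}(z_\omega)|}\leq k\log\frac1{r_s}+O(1)\leq(1+O(1/T))\,kT^3a^{s}~,\qquad s=s(\omega,c)~.
\end{equation}

\subsection{Finding a good leaf}\label{sec:leaf}

For a leaf $\omega$ in a cluster $c$, define
\[
\Pi_\omega=W_{\omega,c}\prod_{c'\neq c}W_{\omega,c'}^2~.
\]
Then $\|\Pi_\omega\|_*\leq1$ and $\deg\Pi_\omega<N$. The assumption on $a$ says that $a(1-2a^{-L})>k$. In particular $2a^{-L}<1$, and \eqref{eq:sep} gives
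\begin{equation}\label{eq:pi}
\log\frac1{|\Pi_\omega(z_\omega)|}\leq(1+O(1/T))\,kT^3\sum_{i=0}^\ell2^ia^{t-iL}\leq(1+O(1/T))\,\frac{kT^3a^t}{1-2a^{-L}}~.
\end{equation}

Let $I'=[d]\setminus I_t$, and let $Z$ be the Euclidean space of tuples $v=(v_\omega)$, with one $v_\omega\in\reals^{I'}$ for each leaf. Define
\[
Q_v(x)=\sum_\omega\langle v_\omega,x-z_\omega\rangle\,\Pi_\omega(x)\in\cP_N~.
\]
Then $|Q_v|\leq3\sqrt{d\Lambda}\,\|v\|/\sigma\leq e^{O(T)}\|v\|$. Moreover, for every leaf,
\begin{equation}\label{eq:diag}
(\nabla Q_v(z_\omega))_{I'}=\Pi_\omega(z_\omega)\,v_\omega~.
\end{equation}
To see this, let $\omega\in c$ and consider the summand of a leaf $\omega'\neq\omega$. If $\omega'\notin c$, it has the factor $W_{\omega',c}^2$, which vanishes to second order at $z_\omega$. If $\omega'\in c$, it has the factor $W_{\omega',c}$, which vanishes at $z_\omega$ and does not depend on $x_{I'}$.

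Let $Z'\subseteq Z$ consist of those $v$ for which $Q_v$ is annihilated by all the functionals counted in \eqref{eq:count}. Then $\dim Z'\geq(d-2q)\Lambda\geq q\Lambda$. The squared Frobenius norms of the $\Lambda$ maps $Z'\ni v\mapsto v_\omega$ sum to $\dim Z'$, so one of them is at least $q$. Fix this $\omega$. The map has fewer than $d$ nonzero singular values, each at most $1$, so the $q$-th largest is at least $1/\sqrt d$. Hence $\|v_\omega\|\geq\|v\|/\sqrt d$ on some $q$-dimensional subspace $Z''\subseteq Z'$.

Let $H$ be the Hessian of $f_{P_\omega}$ at $z_\omega$. For $v\in Z''$ the polynomial $Q_v$ lies in the space $V_{t+1}$ of this leaf, and by \eqref{eq:diag},
\[
\|H^{-1}\nabla Q_v(z_\omega)\|\geq\frac{2}{3\sqrt d}\,|\Pi_\omega(z_\omega)|\,\|v\|~.
\]
The vectors on the left thus form a $q$-dimensional subspace of $\reals^d$. By the Cauchy--Binet formula, an orthonormal basis of it has a $q\times q$ minor of absolute value at least $2^{-d/2}$. All singular values of that submatrix are at most $1$, so all are at least $2^{-d/2}$. If $I$ is its set of rows, it follows that $P_\omega$ is $(V_{t+1},I,\gamma)$-mobile with $\gamma\geq e^{-O(T)}|\Pi_\omega(z_\omega)|$.

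Since $k/(1-2a^{-L})<a$, \eqref{eq:pi} gives $\log(1/\gamma)\leq T^3a^{t+1}$ for large $T$, uniformly in $t$. So $P_\omega$ is $(t+1)$-good, although it lies in $\cB$. This proves Proposition~\ref{prop:tree}.

\subsection{Oracle complexity}

For large $T$ every $P\in\cK$ is $0$-good, as witnessed by linear polynomials. Sum Proposition~\ref{prop:tree} over $t$ and over the at most $2^{dT}$ choices of sets. This shows that $P$ is $T$-good with probability at least $0.9-e^{-T^2+O(T)}$. Given $\tau_T$, apply Lemma~\ref{lem:generic} to each $I$ of size $q$, with $W(x)=x_i-\hat x_i$ for some $i\in I$. With probability at least $0.9-o(1)$ we get $P\in\cK$ and $\|\hat x-z\|\geq r_T$. The error is then at least $r_T^2/4\geq\exp(-T^4a^T)$.

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

The algorithm is a tensor method whose highest derivative is out of date. For Newton's method this idea is classical \citep{Sha,Bre}; see also \citet{DCJ}.

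\subsection{A tensor method with a delayed derivative}

A gradient step $x\mapsto x-\nabla f(x)$ at least halves the distance to $x^*$. So with $m\geq d$, any fixed accuracy is reached after a bounded number of calls. This also proves $\rho(d,n_1)\geq1$.

Let $m\geq2n_k$, let $L$ and $a$ be as in the theorem, and put $C=4(k+2)^2$ and $e_t=2^{-a^t}/C$. We construct points with $\|x^t-x^*\|\leq e_t$, starting from $x^0=\dots=x^{2L}$ found by gradient steps. Call $t$ reads $\nabla f(x^t),\dots,\nabla^kf(x^t)$. Divide the calls into blocks of length $L$. The spare measurements in a block number at least $Lm/2\geq n_{k+1}$, and we use them to read $\nabla^{k+1}f$ at the first point of the block.

At time $t\geq2L$ we thus know $\nabla^{k+1}f(x^s)$ for some $t-2L\leq s\leq t$. Let $x^{t+1}$ minimize the norm of
\[
G(x)=\sum_{j=0}^{k-1}\frac1{j!}\nabla^{j+1}f(x^t)[x-x^t]^j+\frac1{k!}\nabla^{k+1}f(x^s)[x-x^t]^k
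\]
over the ball of radius $e_t$ around $x^t$. This ball contains $x^*$, and lies within $3e_{t-2L}$ of $x^s$. Taylor's theorem gives $\|G-\nabla f\|\leq(k+2)^2e_t^ke_{t-2L}$ on it. Comparing $x^{t+1}$ with $x^*$,
\[
\|x^{t+1}-x^*\|\leq2\|\nabla f(x^{t+1})\|\leq Ce_t^ke_{t-2L}\leq e_{t+1}~,
\]
since $ka^t+a^{t-2L}=a^{t+1}$. If only $m\geq n_k$ is assumed and $k\geq2$, drop the last term of $G$ and take $a=k$. The same argument gives $\|x^{t+1}-x^*\|\leq Ce_t^k\leq e_{t+1}$.

\subsection{Comparing the bounds}

The first part of the corollary follows from Theorems~\ref{thm:all} and~\ref{thm:upper}. For the second, Theorem~\ref{thm:high} applies with $L=\Theta_k(d^{k+1}/m)$, and its root tends to $k$ as $L\to\infty$. For $k\geq2$ that root is at most $k+2k^{1-L}$. The root in Theorem~\ref{thm:upper} is at least $k+(k+1)^{-2L}$, where again $L=\Theta_k(d^{k+1}/m)$.

For the third part we estimate $\log\rho(d,m)$. Note that a call of size $m'$ can be replaced by $\lceil m'/m\rceil$ calls of size $m$, and that $n_2\leq2d^2\leq n_3$. Let $c$ be a small absolute constant.
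\begin{itemize}
\item If $m\geq2d^2$, then $k\geq2$ and $m<n_{k+1}$, so $k\leq\rho\leq k+2$.
\item If $cd^2\leq m\leq2d^2$, then $\rho\leq4$, while a Newton step takes $O(1)$ calls. So $\log\rho=\Theta(1)$.
\item If $m<cd^2$, Theorem~\ref{thm:high} with $k=1$ and $L=\Theta(d^2/m)$ gives $\log\rho=O(L^{-1}\log L)$. Theorem~\ref{thm:upper} matches this when $m\geq2d$. When $m<2d$, running the algorithm for size $2d$ gives $\log\rho=\Omega(\frac md\cdot\frac{\log d}d)$, which matches it as well.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:finite}}\label{app}

By rescaling we may assume $\lambda=D=1$ and $\mu_k=\kappa$. As before, it suffices to defeat deterministic algorithms with a random function.

\subsection{The polynomial term}

We take the smooth chain, cutoff and penalty of \citet[Proposition~3.1]{Dorn}, and hide the chain among many faint copies with Gaussian weights. The information bound follows the approach of \citet{ACD} to adaptive sensing.

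Let $n\geq3$ be odd, and suppose $2T+1\leq n$. Put
\[
h=\frac1{2\sqrt n}~,\qquad s=\frac{8n}h~,\qquad K=(mn)^{C}~,\qquad\sigma=K^{-4/3}~,
\]
where $C$ is a large integer depending on $k$. Assign a unit vector $v_e\in\reals^d$ to every non-root node $e$ of the complete $K$-ary tree of depth $n$, with pairwise inner products at most $1/(72s^2)$ in absolute value. Random vectors achieve this when $d\geq C_kn^7\log(mn)$.

Let $y_e(x)=\langle v_e,x\rangle$ and $y_{\rm root}=h$. Call a non-root node \emph{active} at $x$ if $|y_e(x)|\geq1/(2s)$. If $\|x\|\leq3$ and $j$ nodes are active, pairing $x$ with the signed sum of their vectors gives $j^2/(4s^2)\leq9(j+j^2/(72s^2))$. So at most $72s^2$ nodes are active.

Fix a smooth convex $\phi$ with $\phi=0$ on $(-\infty,1]$ and $\phi'=1$ on $[2,\infty)$. The cutoff $\chi(x)=1-\phi'(\|x\|^2/4)$ equals $1$ for $\|x\|\leq2$ and $0$ for $\|x\|\geq3$. Let $g_e=\frac1n\phi(s(y_{{\rm parent}(e)}-y_e))$. Draw a uniformly random path $e_1,\dots,e_n$ down from the root, and independent standard Gaussians $\xi_e$. Define
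\[
F=\sum_{i=1}^ng_{e_i}~,\qquad f(x)=\chi(x)F(x)+C_0n^2\phi(\|x\|^2)+\|x\|^2+\sigma\chi(x)\sum_e\xi_eg_e(x)~.
\]

\paragraph{The function is admissible.}
At any point, at most $(72s^2+1)(K+1)$ of the functions $\chi g_e$ have a nonzero value or derivative. With probability at least $0.9$ we have $\max|\xi_e|=O(\sqrt{n\log K})$. On this event, the last term of $f$ and its derivatives up to order $k+1$ are $O_k(\sigma Ks^{k+3}\sqrt{n\log K})$. This is at most $\frac14$ for large $C$.

The point $\bar x=h\sum_iv_{e_i}$ satisfies $\|\bar x\|^2\leq\frac12$ and $F(\bar x)=0$. The map taking $x$ to the $n$ differences $y_{{\rm parent}(e_i)}(x)-y_{e_i}(x)$ has a linear part of norm at most $3$. Hence $\|\nabla F\|=O(n)$, $F=O(n)$ on the ball of radius $3$, and $\|\nabla^jF\|=O_j(s^j/n)$ for $j\geq2$. In particular $\|\nabla^2(\chi F)\|=O(n^2)$. Now $\chi F$ is convex on the ball of radius $2$, and outside it the convex function $\phi(\|x\|^2)$ has Hessian $2I$. So for a suitable absolute constant $C_0$, the function $f$ is $1$-strongly convex, and $\|\nabla^{k+1}f\|=O_k(n^{(3k+1)/2})$.

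Since $f(\bar x)\leq\frac34$ and $f(x)\geq\|x\|^2-\frac14$, we have $\|x^*\|\leq1$. If $y_{e_n}(x)\leq h/2$, Jensen's inequality gives $F(x)\geq\phi(4)\geq2$. Therefore an output with error less than $1$ has norm at most $2$, and $e_n$ is active at it.

\paragraph{The last node stays hidden.}
The function $f$ is affine in $\sum_i\mathbf 1_{e_i}+\sigma\xi$, where $\mathbf 1_e$ denotes a standard basis vector. By Gram--Schmidt, we may assume that the algorithm measures this vector along mutually orthogonal unit directions. Let $U_t$ be the matrix whose rows are the at most $m$ directions of call $t$. Given the path and the earlier answers, the answer to call $t$ is $U_t\sum_i\mathbf 1_{e_i}$ plus fresh $N(0,\sigma^2I)$ noise.

Consider a modified process in which this sum is restricted to $i\leq2t$. In that process, given $e_1,\dots,e_{2t-2}$ and $U_t$, each $e_i$ with $i>2t$ is uniform over at least $K^3$ nodes. So $\mathbb E\|U_t\mathbf 1_{e_i}\|^2\leq m/K^3$. By the chain rule, the Kullback--Leibler divergence of the modified law of the path and the answers from the true one is
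\[
\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E\Big\|U_t\sum_{i>2t}\mathbf 1_{e_i}\Big\|^2\leq n^3mK^{-1/3}~,
\]
with expectations in the modified process. By Pinsker's inequality, the total variation distance is at most $0.1$ for large $C$.

In the modified process, $e_n$ is uniform over $K$ nodes given its parent and $\hat x$. So the probability that $\|\hat x\|\leq2$ and $e_n$ is active at $\hat x$ is at most $72s^2/K\leq0.1$. In the true process, with probability at least $0.7$ the bounds on $f$ hold and the error is at least $1$. Taking an odd $n$ which is a small multiple of $\kappa^{2/(3k+1)}$ proves the first part of the theorem.

\subsection{The doubly logarithmic term}

It suffices to take $d=1$, since other coordinates can be added as squares. Let $T$ be large, and put $\delta=e^{-T^2}$, $w_0=1$, $a_t=\delta w_t^k$ and $w_{t+1}=\delta a_t$. Then $\log(1/w_t)\leq2T^2k^t$. Fix a smooth $\psi:\reals\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. With independent standard Gaussians $\xi_{t,i}$, define $f$ by $f(0)=0$ and
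\[
f'(x)=2x+\sum_{t=0}^T\ \sum_{|i|\leq2/w_t}a_t\,\xi_{t,i}\,\psi(x/w_t-i)~.
\]
With probability $1-o(1)$ we have $\max|\xi_{t,i}|\leq e^{O(T)}$. Then the double sum and its first $k$ derivatives are uniformly $o(1)$, so $f$ is admissible and $1\leq f''\leq3$.

Each measurement is an affine function of $\xi$. Restrict the coefficient vectors of the first $t$ calls to the coordinates $(\xi_{t,i})_i$, and let $\pi_t$ be the orthogonal projection onto their span. At most $16mT$ indices $i$ have $\|\pi_t\mathbf 1_i\|>\frac14$. Let $S_t$ be the union of the intervals $[(i-1)w_t,(i+1)w_t]$ over these indices. Then $S_0=\emptyset$, and $S_{t+1}$ is determined by the first $t$ answers. Put also $S_{T+1}=[\hat x-w_{T+1},\hat x+w_{T+1}]$.

For $c\in[-1,1]\setminus S_t$, the vector $(\psi(c/w_t-i))_i$ has norm at least $1$, and its image under $\pi_t$ has norm at most $\frac12$. So given the first $t$ answers, $f'(c)$ is Gaussian with standard deviation at least $a_t/2$. In each interval of $S_{t+1}$ that meets $[-1,1]\setminus S_t$, choose such a point $c$. If $f''\leq3$ and $x^*$ lies in this interval, then $|f'(c)|\leq6w_{t+1}$, which has conditional probability $O(\delta)$.

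Summing over intervals and over $t$, with probability $1-o(1)$ the function is admissible and $x^*$ lies in none of $S_0,\dots,S_{T+1}$. The error is then at least $w_{T+1}^2/2\geq\exp(-5T^2k^{T+1})$, which proves the second part.

\end{document}
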